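# Minimax small area prediction of dependent extreme value indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed effects models predict the extreme value index (EVI) of one area from the data of many related areas. We determine how accurate such a prediction can be when the tail model holds only approximately. For every correlation matrix of the random effects, the minimax error equals, up to constants, the value of a kriging problem with an explicit penalty. The optimal predictor assigns a separate threshold to each area, and these thresholds may lie far beyond the largest observations. The result covers Pareto-type tails with Gaussian random effects and generalized Pareto tails with EVIs of either sign. When the EVIs are nonnegative, the number of areas may grow faster than any power of the area-wise sample size. When negative EVIs are allowed, we find the sharp polynomial limit on the number of areas. Past this limit a second penalty appears, and additional areas can fail to improve the rate at all.

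## 1 Introduction

The peak-over-threshold (POT) method fits a Pareto or generalized Pareto distribution (GPD) to the largest observations of a sample. Its main parameter is the extreme value index (EVI). Suppose that the relative error of the tail approximation at exceedance probability $p$ is $O(p^\rho)$. The best possible error from $n$ observations is then of order $n^{-\rho/(1+2\rho)}$ (Hall and Welsh 1984; see Drees 1998 for real EVIs).

Because this rate is slow, records from several areas are often combined. Hydrologists call this trading space for time (Hosking and Wallis 1997). For a common positive EVI, averages of Hill (1975) estimators were studied by Dematteo and Clémençon (2016), Chen et al. (2022) and Daouia et al. (2024). The last two papers allow many samples with a bounded number of exceedances in each. Gardes and Girard (2008) used a moving window for a smoothly varying EVI.

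Momoki and Yoshida (2025) described differences among areas by independent random effects. Momoki and Yoshida (2026), the starting point of this study, allowed correlation: the EVIs of $J$ areas are $\gamma_j=\exp(\mu+V_j)$ with $V\sim N_J(0,\sigma^2D)$. Their aim is to predict every $\gamma_j$, and their simulations show large gains from a suitable $D$. Their theory, however, concerns only $\mu$ and $\sigma^2$, and it assumes that the POT bias is sufficiently small. Their work leads to three questions.

1. How accurately can an area's EVI be predicted, and how does the answer depend on $D$?
2. They suggest that many areas permit higher thresholds and hence less bias. How far can this be taken?
3. What happens for the GPD, where the EVIs may be negative or differ in sign?

The main obstacle is that the Hill estimator and its relatives need at least one exceedance per area. Their worst-case bias is therefore at least of order $n^{-\rho}$, and averaging does not remove it. Merging the raw data is not an option, because each area has its own scale and its own departure from the tail model.

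Our contributions are organized as follows. Section 2 constructs an area-wise estimator with bias $O(p^\rho)$ and variance $O(1/(np))$, even when the expected number of exceedances $np$ is far below one. Section 3 shows that, with $n$ observations per area, the minimax root mean square error for predicting $\mu+\ell^\top V$ has the order of

$$\min_{\mathbf 1^\top w=1}\left\{\sigma\sqrt{(w-\ell)^\top D(w-\ell)}+n^{-\rho/(1+2\rho)}\,\|w\|_{(1+2\rho)/(1+\rho)}\right\},\tag{1}$$

uniformly in $D$. For nonnegative EVIs, this holds while $\log J$ is at most a small power of $n$. If the EVIs can be as low as $-\kappa<0$, it holds, apart from a logarithmic factor in the range of $J$, up to

$$J_*=n^{\rho/\min(\kappa,1/2)}$$

areas. We prove that this exponent is sharp. Section 4 evaluates (1) for two designs of $D$, and Section 5 discusses limitations. All main proofs are in the Appendix.

Several tools come from earlier work. The duality in our lower bound is that of optimal recovery (Donoho 1994). Unbiased estimation of a truncated expansion follows the idea of higher-order influence functions (Robins et al. 2008), and our truncation is of the type introduced by Smolyak (1963). Perturbations with vanishing moments are familiar from deconvolution (Fan 1991).

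## 2 Mixed Effects Modeling of Approximate Tails

Area $j\in\{1,\dots,J\}$ supplies observations $Y_{1j},\dots,Y_{n_jj}$, where $n_j\ge3$. Let $N=\sum_jn_j$.

### 2.1 Classes of tail distributions

Fix $\rho>0$, $A>0$ and an interval $\Gamma=[\gamma_-,\gamma_+]$ with $\gamma_-<\gamma_+$. Put

$$q=2+\frac1\rho,\qquad q'=\frac q{q-1}=\frac{1+2\rho}{1+\rho}.$$

Let $\mathcal F$ be the class of distributions whose tail $\bar F=1-F$ satisfies

$$|\bar F(y)-T(y)|\le A\,T(y)^{1+\rho}\quad\text{for all }y\ge b\text{ with }T(y)\le1/2,\tag{2}$$

for some function $T$ of the form specified by one of the following models.

- **Model P.** $F$ is supported on $(0,\infty)$, and $T(y)=(y/b)^{-1/\gamma}$ with $b,\gamma>0$. We put $\theta(F)=\log\gamma$ and $\kappa=0$.
- **Model G.** $T(y)=\{1+\gamma(y-b)/a\}_+^{-1/\gamma}$ with $a>0$, $b\in\mathbb R$ and $\gamma\in\Gamma$, read as $e^{-(y-b)/a}$ for $\gamma=0$. We put $\theta(F)=\gamma$ and $\kappa=\max(0,-\gamma_-)$.

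In both models, $\gamma$ is the EVI of $F$. We write $\kappa_*=\min(\kappa,1/2)$.

*Remark 1.* Condition (2) is a remainder bound of the Hall–Welsh type. Our $\rho$ corresponds to a lower bound for the products $\beta_j\gamma_j$ in Momoki and Yoshida (2026). No leading term is assumed for the remainder, and $F$ need not be continuous.

### 2.2 The mixed effects model

The distributions $F_1,\dots,F_J\in\mathcal F$ of the areas are random and satisfy

$$\theta(F_j)=\mu+V_j,\qquad j=1,\dots,J.\tag{3}$$

Here $\mu$ is unknown. The random effects $V_j$ are governed by $\sigma\ge0$ and a correlation matrix $D$, which may be singular. Nothing links the locations, scales or remainders of different areas. The target is

$$\Psi=\mu+\ell^\top V,\qquad\|\ell\|_1\le1.$$

Taking the $j$-th unit vector for $\ell$ gives $\theta(F_j)$. Taking $\ell=0$ gives $\mu$.

### 2.3 Estimation and prediction methods

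#### 2.3.1 Area-wise estimation beyond the sample range

Consider one area with $n$ observations. The estimator has two tuning parameters, $s\in(0,1]$ and an integer $L\ge1$. Define

$$p=(s/n)^{1/(1+2\rho)},\qquad p_0=\begin{cases}n^{-1/(1+2\rho)},&\kappa<1/2,\\ p,&\kappa\ge1/2,\end{cases}\qquad\eta=\frac{\log(p_0/p)}L.\tag{4}$$

The levels $p_l=p_0e^{-l\eta}$ run from $p_0$ down to $p_L=p$. Let $e_g(t)=(e^{gt}-1)/g$, with $e_0(t)=t$. We first describe the construction for Model G.

*Step 1: pilot thresholds.* For $i=0,1,2$, let $y_i$ be the $\lceil n'p_0e^{-i}\rceil$-th largest of the first $n'=\lceil n/2\rceil$ observations. If two of the $y_i$ coincide, the estimator is set to zero. Otherwise, following Pickands (1975), let $g$ be the point of $\Gamma$ nearest to $\log\{(y_2-y_1)/(y_1-y_0)\}$. Put

$$\hat\theta=g,\qquad\hat Q(t)=y_0+(y_1-y_0)\,e_g(t)/e_g(1).$$

The relative errors in the exceedance probabilities of these thresholds are

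$$u_l=\left(\frac{\bar F(\hat Q(l\eta+i))}{p_le^{-i}}-1\right)_{i=0,1,2},\qquad l=1,\dots,L.\tag{5}$$

*Step 2: transport between levels.* Let $\Phi_t$ be the flow of

$$x_1'=\frac{x_2}{1+x_2},\qquad x_2'=x_3-gx_2,\qquad x_3'=0.\tag{6}$$

Lemma 1 shows that (6) describes how the pilot error evolves as the threshold rises. Near the origin, define

$$\mathcal O(x)=\big(\exp\{\Phi_i(x)_1\}-1\big)_{i=0,1,2},\qquad G=\mathcal O\circ\Phi_\eta\circ\mathcal O^{-1},\qquad\varphi=x_3\circ\mathcal O^{-1}.$$

These maps are analytic and vanish at the origin (Appendix A.1). Separate their linear parts by writing $G(u)=Mu+G_2(u)$ and $\varphi(u)=\varphi_1u+\varphi_2(u)$.

*Step 3: a correction polynomial.* For a power series in $z$, let $[\cdot]_{<l}$ retain the terms of degree below $l$, and similarly for other inequalities. Treat the coordinates of $u_1,\dots,u_L$ as indeterminates. Starting from $\xi_0=0$, define

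$$\xi_l(z)=[G(\xi_{l-1})]_{<l}(z)+d_lz^l,\qquad d_l=u_l-[G(\xi_{l-1})]_{<l}(1).\tag{7}$$

Thus $\xi_l(0)=0$ and $\xi_l(1)=u_l$. Put

$$\mathcal P(u_1,\dots,u_L)=[\varphi_2(\xi_L)]_{\le L}(1).$$

By induction, the coefficient of $z^i$ in $\xi_l$ is a polynomial of degree at most $i$ in the indeterminates. Hence $\mathcal P$ has degree at most $L$.

*Step 4: unbiased substitution.* Form $L$ blocks of size $\lfloor n/(2L)\rfloor$ from the unused observations. Each block gives an estimate of every $u_l$, by replacing $\bar F$ in (5) with the empirical tail of the block. Let $\bar u_L$ be the average of the $L$ estimates of $u_L$. In each monomial of $\mathcal P$, replace the first factor with its estimate from the first block, the second with its estimate from the second block, and so on. Call the result $\hat{\mathcal P}$. The estimator is

$$Z(s)=\hat\theta+\varphi_1\bar u_L+\hat{\mathcal P}.\tag{8}$$

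In Model P, take logarithms of the data. Then $T$ becomes a GPD tail with shape $0$ and scale $\gamma$. Use the same construction with $g=0$, $x_3=0$ and only $i=0,1$. Set $\hat\theta=\log(y_1-y_0)$ and $\varphi=\log(1+x_2)\circ\mathcal O^{-1}$.

*Remark 2.* When $np<1$, estimating an ordinary Taylor polynomial of $\varphi(u_L)$ is too costly, since a term of degree $m$ has variance of order $(np)^{-m}$. The truncation in (7) admits only products whose level numbers sum to at most $L$. A factor from a very high level is therefore multiplied only by factors from low levels, where data are plentiful.

#### 2.3.2 Penalized kriging

For $\lambda\ge0$, define

$$r(\lambda)=\min_{\mathbf 1^\top w=1}\left\{\sigma\sqrt{(w-\ell)^\top D(w-\ell)}+\big\|(n_j^{-1/q}w_j)_j\big\|_{q'}+\lambda\|w\|_1\right\}.\tag{9}$$

Let $w$ attain $r(0)$, and put

$$a_j=n_j^{-1/q}|w_j|,\qquad s_j=\max\left\{(a_j/\|a\|_{q'})^{q'},\,1/J\right\},\qquad L=\lceil2\log N\rceil.\tag{10}$$

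Let $Z_j$ be the estimator $Z(s_j)$ computed in area $j$. Our predictor $\hat\Psi$ is $\sum_jw_jZ_j$, truncated to $[-N,N]$.

## 3 Minimax Theory

### 3.1 Conditions

Fix $B\ge1$ and let $0\le\sigma\le B$. The letters $c$ and $C$ denote positive constants whose values may change. Unless stated otherwise, they depend only on $(\rho,A,B,\Gamma)$.

- **(A1)** The $F_j$ belong to $\mathcal F$ and satisfy (3). Given $(F_1,\dots,F_J)$, all observations are independent and $Y_{ij}\sim F_j$.
- **(A2)** In Model P, $|\mu|\le B$ and $V\sim N_J(0,\sigma^2D)$. In Model G, $E[V]=0$ and $\sigma^2D-\mathrm{Cov}[V]$ is positive semidefinite.
- **(A3)** $J^{\kappa_*}L^{7+14\rho}\le c_0\min_jn_j^\rho$, where $c_0$ is the constant of Proposition 1.

In Model P, (A2) gives the random effects of Momoki and Yoshida (2026). In Model G the EVIs are bounded, so normality is replaced by a moment condition. The minimax error is

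$$\mathcal R=\inf_{\tilde\Psi}\ \sup\ \{E(\tilde\Psi-\Psi)^2\}^{1/2}.$$

The infimum is over all functions of the full data, and the supremum is over all laws satisfying (A1) and (A2).

### 3.2 Minimax properties

**Proposition 1.** *There are constants $c_0$ and $C$ with the following property. In the setting of Section 2.3.1, suppose that $p\ge e^{-L}$ and $s^{-\kappa_*}L^{7+14\rho}\le c_0n^\rho$. Let $\mathcal H$ denote the first half of the sample. For every $F\in\mathcal F$, with probability at least $1-e^{-2L}$,*

$$|E[Z(s)\mid\mathcal H]-\theta(F)|\le Cp^\rho,\qquad\mathrm{Var}[Z(s)\mid\mathcal H]\le\frac C{np}.$$

**Theorem 1.** *In both models, $\mathcal R\ge c\,r(0)$ for all $J$, $(n_j)$, $\sigma$, $D$ and $\ell$. If (A3) holds, then*

$$c\,r(0)\le\mathcal R\le\sup\{E(\hat\Psi-\Psi)^2\}^{1/2}\le C\,r(0).$$

The next theorem describes what happens when negative EVIs are allowed and (A3) fails.

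**Theorem 2.** *Consider Model G with $\gamma_-<0$ and $n_1=\dots=n_J=n$. Put*

$$J_*=n^{\rho/\kappa_*},\qquad\lambda_1=(nJ_*)^{-1/q},\qquad\lambda_2=(n^2J)^{-\rho/(2+2\rho)}.$$

*For every $\varepsilon>0$, there are constants $c,C,n_0$, depending also on $\varepsilon$, such that*

$$c\,n^{-\varepsilon}\,r(\min(\lambda_1,\lambda_2))\le\mathcal R\le C\,n^{\varepsilon}\,r(\lambda_1)$$

*for all $n\ge n_0$, $J\le n^{1/\varepsilon}$, $\sigma$, $D$ and $\ell$.*

We comment on these results for equal sample sizes.

**(R1)** For $\ell=0$ and invertible $D$, minimizing only the first term of (9) gives $\sigma(\mathbf 1^\top D^{-1}\mathbf 1)^{-1/2}$. This is the standard error stated by Momoki and Yoshida (2026). Under (A3), that order is attainable uniformly over $\mathcal F$ if and only if $r(0)$ has the same order.

**(R2)** Apart from the floor $1/J$ in (10), the exceedance probability used in area $j$ is proportional to $|w_j|^{1/(1+\rho)}$. Thus the threshold depends on the target, and areas with less weight receive higher thresholds.

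**(R3)** If $\sigma=0$, then $r(\lambda)=(nJ)^{-1/q}+\lambda$. Under (A3), $J$ heterogeneous records are therefore worth one record of length $nJ$. The expected number of exceedances per area is of order $(n^{2\rho}/J)^{1/(1+2\rho)}$. Once $J\gg n^{2\rho}$, this number tends to zero and the error falls below the bias $n^{-\rho}$ of averaged Hill estimators.

**(R4)** Let $\gamma_-<0$ and $J=\lfloor n^\tau\rfloor$, and put

$$\tau_*=\frac\rho{\kappa_*},\qquad\tau_{**}=\tau_*+\frac{\tau_*-2\rho}{1+2\rho}.$$

For $\tau\le\tau_{**}$ we have $\lambda_1\le\lambda_2$, so $\mathcal R=n^{o(1)}r(\lambda_1)$ for every $D$. In particular, for $\sigma=0$,

$$\mathcal R\asymp(nJ)^{-1/q}\quad(\tau<\tau_*),\qquad\mathcal R=n^{o(1)}(nJ_*)^{-1/q}\quad(\tau_*\le\tau\le\tau_{**}).$$

If $-1/2<\gamma_-<0$, the second range has positive length. Within it, polynomially many additional areas do not improve the exponent. For every $\tau>\tau_*$, both $\lambda_1$ and $\lambda_2$ exceed $(nJ)^{-1/q}$ by a power of $n$. Hence the exponent $\kappa_*$ in (A3) cannot be lowered.

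## 4 Examples of the Correlation Matrix

Let $n_j=n$ for all $j$.

**(E1) Independent random effects.** Let $D=I_J$. For $\ell=0$, equal weights are optimal and $r(0)=\sigma J^{-1/2}+(nJ)^{-1/q}$. For the EVI of area $j$,

$$r(0)\asymp\min\{n^{-1/q},\ \sigma+(nJ)^{-1/q}\}.$$

For the upper bound, take $w=\ell$ or equal weights. For the lower bound, treat $w_j\ge1/2$ and $w_j<1/2$ separately, using $\|w\|_{q'}\ge J^{-1/q}$. Thus, for fixed $\sigma>0$, no predictor improves on the order of area-wise estimation.

**(E2) Spatial correlation.** Let the sites $t_1,\dots,t_J$ form a regular grid in $[0,1]^2$. Let $D_{ij}=\exp(-|t_i-t_j|/c_D)$, the spatial design of Momoki and Yoshida (2026). For the EVI of area $j$, with constants depending also on the fixed values $c_D,\sigma>0$,

$$r(0)\asymp\min\left\{n^{-\rho/(1+2\rho)},\ (nJ)^{-\rho/(1+6\rho)}\right\}=:\sqrt h.$$

If the first term is the smaller, the upper bound follows from $w=\ell$. Otherwise $Jh^2\ge1$, and equal weights on the sites within distance $h$ of $t_j$ give $C\sqrt h+C(nJh^2)^{-1/q}\le C\sqrt h$.

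For the lower bound, put $v_i=\sqrt h\,f((t_i-t_j)/h)$, where $f$ is smooth, has compact support and satisfies $f(0)=1$. The exponential kernel has spectral density of order $(1+|\omega|^2)^{-3/2}$. Fourier inversion and the Cauchy–Schwarz inequality therefore give $|x^\top v|\le C\sqrt{x^\top Dx}$ for every $x$. Moreover, $\|v\|_q^q\le Ch^{q/2}(1+Jh^2)\le C/n$. For the minimizer $w$, we obtain

$$\sqrt h=(\ell-w)^\top v+w^\top v\le C\,r(0).$$

Spatial correlation therefore improves the rate itself once $J\gg n^{4/q}$. The contrast between (E1) and (E2) agrees with the simulations of Momoki and Yoshida (2026), where correlated effects gave large gains and independent effects gave small ones.

## 5 Discussion

The value of other areas for predicting an EVI is measured by the convex problem (9). Bounded tails behave differently from unbounded ones because each record must locate its own endpoint. A threshold cannot be placed reliably within the uncertainty about that endpoint, and Theorem 2 shows that no other method escapes the resulting loss.

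The predictor uses $\rho$, $\Gamma$, $\sigma$ and $D$, although misspecifying $\sigma$ by a bounded factor affects only the constants. We have not optimized the constants or the power of $L$, and we make no claim about performance in moderate samples. As in the likelihood of Momoki and Yoshida (2026), the areas are conditionally independent, so tail dependence between their observations is not covered. Finally, the two bounds of Theorem 2 need not match when $\tau>\tau_{**}$, and we do not determine the exact rate there.

## Appendix

### A.1 Proof of Proposition 1

Put $K=(p_0/p)^\kappa=e^{\kappa\eta L}$ and $\delta=C_0\sqrt{L/(np_0)}$, where $C_0$ is a large constant chosen in Lemma 1. In both cases of (4),

$$K/\sqrt{np_0}=(s^{-\kappa_*}n^{-\rho})^{1/(1+2\rho)},\qquad np_0^{1+2\rho}\le1.$$

Consequently,

$$0\le\eta\le1,\qquad p_0^\rho\le\delta/C_0,\qquad L^{13/2}K\delta\le c_1,\tag{11}$$

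where $c_1$ can be made as small as required by the choice of $c_0$. In particular, $p_0$ is small and each block has at least $n/(4L)$ observations.

We first examine the maps of Step 2. The linearization of (6) has the solution

$$x_2(t)=e^{-gt}\{x_2(0)+x_3e_g(t)\},\qquad x_1(t)=x_1(0)+\int_0^tx_2(t')\,dt'.\tag{12}$$

If $x_1(t)$ vanishes at $t=0,1,2$, then $x_2(t)$ has two zeros. Since $e_g$ is strictly increasing, this forces $x(0)=0$. Thus $\mathcal O'(0)$ is invertible. In Model P, this follows at once from $x_1(t)=x_1(0)+tx_2(0)$.

By the analytic inverse function theorem and compactness in $(g,\eta)$, the maps $G$ and $\varphi$ are holomorphic and uniformly bounded on a fixed polydisc. Also, $M^l=\mathcal O'(0)\Phi_{l\eta}'(0)\mathcal O'(0)^{-1}$ and $g\ge-\kappa$. Equation (12) and Cauchy's estimates now give

$$\|M^l\|\le CL^2e^{\kappa\eta l}\quad(0\le l\le L),\qquad\|G_2(\xi)\|+\|\varphi_2(\xi)\|\le C\|\xi\|^2\quad(\|\xi\|\le c).\tag{13}$$

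The second bound holds for the submultiplicative norms on power series used below. The norm of a vector is the largest norm of its coordinates.

**Lemma 1.** *On an event determined by $\mathcal H$, of probability at least $1-e^{-2L}$, the $y_i$ are distinct and (6) has a solution on $[0,L\eta+2]$ such that*

$$T(\hat Q(t))=p_0e^{-t+x_1(t)},\qquad|x(t)|\le C(1+t)^2e^{\kappa t}\delta,\qquad\varphi(\mathcal O(x(t)))=\theta(F)-\hat\theta.$$

*Proof.* Let $g_0$ be the shape of $T$. Thus $g_0=\gamma$ in Model G, and $g_0=0$ after taking logarithms in Model P. The solution of $T(Q(t))=p_0e^{-t}$ has the form $Q(t)=b'+a'e_{g_0}(t)$.

By (2), the number of pilot observations above $Q(i\pm\delta)$ is binomial with mean $n'p_0e^{-i\mp\delta}\{1+O(\delta/C_0)\}$. For large $C_0$, Chernoff's inequality gives $Q(i-\delta)<y_i\le Q(i+\delta)$ for all $i$, except with probability at most $6\exp(-cnp_0\delta^2)\le e^{-2L}$. On this event, $g=g_0+O(\delta)$ and $\hat Q'(0)=a'\{1+O(\delta)\}$.

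The function $\psi=-T/T'$ is affine with slope $g_0$, and $\psi(Q(t))=Q'(t)$. Extend $\psi$ affinely to $\mathbb R$ and define

$$x_1(t)=\log\frac{T(\hat Q(t))}{p_0e^{-t}},\qquad x_2(t)=\frac{\psi(\hat Q(t))}{\hat Q'(t)}-1,\qquad x_3=g_0-g.$$

Then $|x(0)|\le C\delta$. Since $\hat Q''=g\hat Q'$, we have $x_2'=x_3-gx_2$. By (11) and (12), $|x_2(t)|\le C(1+t)e^{\kappa t}\delta\le1/2$ on the stated interval.

It follows that $\psi(\hat Q(t))>0$, so $\hat Q(t)$ lies below the endpoint of $T$. Thus $x_1$ is well defined and $x_1'=x_2/(1+x_2)$. Integration gives the bound on $x_1$. Finally, $\theta(F)-\hat\theta$ equals $x_3$ in Model G and $\log(1+x_2)$ in Model P. ∎

The next lemma controls both the approximation error and the size of $\mathcal P$. Put $u_0=0$.

**Lemma 2.** *Let $C_1$ be a constant, and let $c_1$ in (11) be sufficiently small.*

*(a) Suppose that vectors $u_l$ in the domain of $G$ satisfy $|u_l-G(u_{l-1})|\le C_1\delta\Lambda^{-l}$ for $1\le l\le L$, where $\Lambda\ge1$. Then $|\mathcal P(u)-\varphi_2(u_L)|\le C\delta\Lambda^{-L}$.*

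*(b) Define the norm of a polynomial by replacing its coefficients with their absolute values and each coordinate of $u_l$ with $C_1\delta e^{\eta l/2}$. Then $\|\mathcal P\|\le C/\sqrt{np}$.*

*Proof.* For a series in $z$, let $\|\sum_if_iz^i\|_R=\sum_i\|f_i\|R^i$. This norm is submultiplicative.

In (a), the coefficients are numbers, and we take $R=\Lambda e^{\kappa\eta}\ge1$. In (b), they are polynomials, and we take $R=e^{(\kappa-1/2)\eta}$. Here $R\le1$, because $\eta=0$ when $\kappa\ge1/2$. In both cases we claim that

$$\|\xi_l\|_R\le C_2L^3\delta e^{\kappa\eta l},\qquad0\le l\le L.\tag{14}$$

Assume (14) for all indices below $l$. By (11), the second bound in (13) applies to $\xi_{i-1}$ for every $i\le l$. In case (a), the series $G_2(\xi_{i-1})$ converges at $z=1$ to $G_2(u_{i-1})$, so

$$d_i=u_i-G(u_{i-1})+[G_2(\xi_{i-1})]_{\ge i}(1).$$

In case (b), we use instead

$$d_i=u_i-Mu_{i-1}-[G_2(\xi_{i-1})]_{<i}(1).$$

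In each display, the last term has norm at most $R^{-i}\|G_2(\xi_{i-1})\|_R$. This uses $R\ge1$ in (a) and $R\le1$ in (b). Therefore, in both cases,

$$R^i\|d_i\|\le C\delta e^{\kappa\eta i}+C\|\xi_{i-1}\|_R^2.$$

Since $\xi_{i-1}$ has degree below $i$, iterating (7) gives

$$\xi_l=\sum_{i=1}^lM^{l-i}\left\{[G_2(\xi_{i-1})]_{<i}+d_iz^i\right\}.$$

The induction hypothesis gives $\|\xi_{i-1}\|_R^2\le C_2^2L^6K\delta^2e^{\kappa\eta i}$. Together with (13), this yields

$$\|\xi_l\|_R\le CL^3\delta e^{\kappa\eta l}(1+C_2^2L^6K\delta),$$

with $C$ independent of $C_2$. Choosing $C_2=2C$ and then $c_1$ small proves (14). In particular, $\|\varphi_2(\xi_L)\|_R\le CL^6K^2\delta^2$.

The quantity to be bounded is $[\varphi_2(\xi_L)]_{>L}(1)$ in (a) and $[\varphi_2(\xi_L)]_{\le L}(1)$ in (b). Each has norm at most $CR^{-L}L^6K^2\delta^2$. In (a), this equals $C(L^6K\delta)\,\delta\Lambda^{-L}$. In (b), it equals

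$$C(L^6K\delta)\,\delta\sqrt{p_0/p}=CC_0L^{13/2}K\delta/\sqrt{np}.$$

Both claims follow from (11). ∎

We now prove Proposition 1, conditioning on $\mathcal H$ in the event of Lemma 1. By (2),

$$u_l=\mathcal O(x(l\eta))+O(p_l^\rho),\qquad1\le l\le L.\tag{15}$$

Hence $|u_1|\le C\delta$, and $|u_l-G(u_{l-1})|\le Cp_l^\rho$ for $l\ge2$.

Let $\Lambda=(\delta/p^\rho)^{1/L}$. Since $p_0^\rho\le\delta\le1$ and $p\ge e^{-L}$, we have $e^{\rho\eta}\le\Lambda\le e^\rho$. It follows that $p_l^\rho\le\delta\Lambda^{-l}$ and $\delta\le e^\rho\delta\Lambda^{-1}$, so Lemma 2(a) applies. Independence of the blocks makes $\hat{\mathcal P}$ unbiased for $\mathcal P(u)$. Thus

$$E[Z(s)\mid\mathcal H]=\hat\theta+\varphi(u_L)+O(p^\rho)=\theta(F)+O(p^\rho),$$

where the last step uses (15) and Lemma 1.

A block estimate of a coordinate of $u_l$ has variance at most $CL/(np_l)\le C\delta^2e^{\eta l}$. The absolute value of its mean is at most $C(1+l\eta)^2e^{\kappa\eta l}\delta\le C\delta e^{\eta l/2}$, because either $\kappa<1/2$ or $\eta=0$. Its $L^2$ norm is therefore at most $C_1\delta e^{\eta l/2}$.

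The factors of each monomial are independent. Minkowski's inequality and Lemma 2(b) give $E[\hat{\mathcal P}^2\mid\mathcal H]\le C/(np)$. The conditional variance of $\varphi_1\bar u_L$ is also at most $C/(np)$. ∎

### A.2 Upper bounds in Theorems 1 and 2

Let $p_{(j)}=(s_j/n_j)^{1/(1+2\rho)}$. Then $p_{(j)}\ge N^{-2}\ge e^{-L}$, and (A3) allows us to apply Proposition 1 in every area. From (10), $\sum_js_j\le2$ and $a_j\le\|a\|_{q'}s_j^{1/q'}$. Therefore

$$\sum_j|w_j|p_{(j)}^\rho=\sum_ja_js_j^{1/q}\le2\|a\|_{q'},\qquad\sum_j\frac{w_j^2}{n_jp_{(j)}}=\sum_ja_j^2s_j^{2/q-1}\le2\|a\|_{q'}^2.\tag{16}$$

Condition on the $F_j$ and on all first halves, so that the $Z_j$ are independent. Outside an event of probability at most $JN^{-4}$, the first term in

$$\sum_jw_jZ_j-\Psi=\sum_jw_j\{Z_j-\theta(F_j)\}+(w-\ell)^\top V$$

has conditional second moment at most $C\|a\|_{q'}^2$. The second term has unconditional second moment at most $\sigma^2(w-\ell)^\top D(w-\ell)$.

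Let $\Psi'$ be the truncation of $\Psi$ to $[-N,N]$. Truncation is a contraction, so

$$E(\hat\Psi-\Psi')^2\le Cr(0)^2+4N^2\cdot JN^{-4},\qquad E(\Psi'-\Psi)^2\le N^{-2}E\Psi^4\le CN^{-2}.$$

Hölder's inequality gives $1=\sum_jw_j\le\|a\|_{q'}N^{1/q}$. Hence $r(0)^2\ge1/N$, and the upper bound of Theorem 1 follows.

For Theorem 2, it suffices to treat $\varepsilon<2\rho$. Let $w$ attain $r(\lambda_1)$, and replace each $s_j$ in (10) with $\max(s_j,n^\varepsilon/J_*)$. Since $L=O(\log n)$, Proposition 1 applies for large $n$. The replacement does not increase the second sum in (16). It increases the first by at most $n^\varepsilon\lambda_1\|w\|_1$. The rest of the argument is unchanged. ∎

### A.3 Distributions that are hard to distinguish

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following criterion for (2). Suppose that $F$ is continuous and has the same upper endpoint as $T$, where $T$ is extended below $b$ by its formula. Then (2) holds if, for a sufficiently small $c$,

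$$|\log(\bar F/T)|\le c\,\bar F^\rho\quad\text{wherever }0<\bar F<1.\tag{17}$$

The first lemma is a version of the construction of Hall and Welsh (1984).

**Lemma 3.** *Let $\theta\in\mathbb R$ in Model P. In Model G, let $\theta$ lie in a fixed compact subset of $(\gamma_-,\gamma_+)\setminus\{0\}$, on which the constants may depend. For $|d|\le c$, there are $F^0,F^1\in\mathcal F$ with $\theta(F^0)=\theta$, $\theta(F^1)=\theta+d$ and $H^2(F^0,F^1)\le C|d|^q$.*

*Proof.* Let $d\ne0$. The two EVIs $\gamma$ and $\gamma'$ have the same sign, and $\gamma'/\gamma=1+O(d)$. Define $t\ge0$ by $e^{-\rho t}=C_3|d|$, and let $X$ be standard exponential. Take $F^0$ and $F^1$ to be the laws of

$$\mathrm{sgn}(\gamma)\,e^{\gamma X}\qquad\text{and}\qquad\mathrm{sgn}(\gamma)\,e^{\gamma X+(\gamma'-\gamma)(X-t)_+}.$$

The tail of $F^0$ is exact. For $F^1$, let $T$ be the tail of $\mathrm{sgn}(\gamma)e^{\gamma t+\gamma'(X-t)}$. At the point where $\bar F^1=e^{-x}$,

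$$|\log(\bar F^1/T)|=|1-\gamma/\gamma'|\,(t-x)_+\le C|d|e^{\rho(t-x)}=(C/C_3)e^{-\rho x}.$$

Thus (17) holds for large $C_3$.

The two laws differ only on a set that has probability $e^{-t}$ under both. Conditionally on that set, a common transformation turns them into exponential laws with means $1$ and $\gamma'/\gamma$. Hence $H^2\le Ce^{-t}d^2\le C|d|^q$. ∎

Lemma 3 changes the tail beyond exceedance probability $p\asymp|d|^{1/\rho}$, at a cost of order $np\,d^2$ for $n$ observations. With a random endpoint, $np$ can be replaced by about $(np)^2$. For $\gamma<0$, put

$$p_*(\gamma)=n^{-\{1+\rho/\min(|\gamma|,1/2)\}/(1+2\rho)}\le1/n.$$

**Lemma 4.** *Fix $\varepsilon'>0$ and a compact set $I$ of negative numbers in $(\gamma_-,\gamma_+)$. Constants may depend on both. Let $n$ be large, $\gamma\in I$, $n^{-1/\varepsilon'}\le p\le n^{-\varepsilon'}p_*(\gamma)$ and $|d|\le cp^\rho$. There are random members of $\mathcal F$, with EVIs $\gamma$ and $\gamma+d$ respectively, for which the two unconditional laws of a sample of size $n$ satisfy*

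$$H^2\le C(\log n)^C(np)^2d^2.$$

*Proof. Step 1: scales.* Put $\alpha=-1/\gamma$ and $\alpha+\beta_1=-1/(\gamma+d)$, so that $|\beta_1|\le C|d|$. For a small constant $c_3$, define

$$k=np,\qquad h=p^{1/\alpha},\qquad\Delta=c_3\,p_*(\gamma)^{1/\alpha},\qquad x_0=n^{-1/\{\alpha(1+2\rho)\}}.$$

Direct substitution gives

$$\Delta\le c_3x_0^{1+\alpha\rho},\qquad\text{and}\qquad nx_0^{\alpha-2}\le\Delta^{-2}\ \text{ if }\alpha>2.\tag{18}$$

Fix an integer $m$ larger than $\alpha/\varepsilon'^2$ for all $\gamma\in I$, and put $\zeta=k^{1/(2m)}$. For large $n$, we have $h/\Delta\le\zeta\le1$ and $\Delta\le x_0/4$.

*Step 2: the distributions.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Choose smooth functions $\psi_0,\dots,\psi_{m-1}$ supported in $[1/2,1]$ with $\int z^i\psi_{i'}(z)\,dz=1\{i=i'\}$. For $\beta$ between $0$ and $\beta_1$ and for $z>0$, define

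$$\omega_\beta(z)=\alpha z^{\alpha-1}(z^\beta-1)\chi(z),\qquad\phi_\beta(z)=\alpha z^{\alpha-1}+\omega_\beta(z)-\sum_{i<m}\psi_i(z)\int_0^1y^i\omega_\beta(y)\,dy.$$

Then $f_\beta(w)=h^{\alpha-1}\phi_\beta(w/h)$ is a positive probability density on $(0,1)$. Its moments of order below $m$ do not depend on $\beta$. Its distribution function $P_\beta(w)$ equals $w^\alpha$ for $w\ge h$, and equals $w^\alpha\{1+O(\beta)\}$ on $[h/2,h]$. For $w\le h/2$, it equals

$$T_\beta(w)=\frac\alpha{\alpha+\beta}\,w^\alpha(w/h)^\beta.$$

For $w\ge h/2$, the bound $|d|\le ch^{\alpha\rho}$ gives

$$|\log(P_\beta(w)/T_\beta(w))|\le C|\beta|(w/h)^{\alpha\rho}\le Cc\,w^{\alpha\rho}.$$

For $t\in[0,\Delta]$, let $w_t(x)=x-t\chi(x/x_0)$. Let $X$ have distribution function $P_\beta(w_t(x))$ on $[t,1]$, with density $f_{\beta,t}$. The observation is $Y=-X$.

For $x\le x_0/2$, we have $w_t(x)=x-t$. For $x>x_0/2$, (18) gives $w_t(x)/(x-t)=1+O(c_3w_t(x)^{\alpha\rho})$. Therefore (17) holds with the GPD tail $T(y)=T_\beta((-y-t)_+)$, provided that $c$ and $c_3$ are small. The EVI is $-1/(\alpha+\beta)$.

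Draw $t$ from the density $\pi(t)\propto t^{2m}(\Delta-t)^{2m}$ on $[0,\Delta]$. Then

$$E\{h^i\pi^{(i)}(t)/\pi(t)\}^2\le C(h/\Delta)^{2i}\le C\zeta^{2i},\qquad0\le i\le m.\tag{19}$$

The sample has density $M_\beta(x)=\int\pi(t)\prod_{i\le n}f_{\beta,t}(x_i)\,dt$. For almost every $x\in(0,1)^n$, this is positive and continuously differentiable in $\beta$. Hence $H^2\le\frac14\beta_1^2\sup_\beta\mathcal I(\beta)$, where $\mathcal I$ is the Fisher information of $M_\beta$. It remains to prove that $\mathcal I(\beta)\le Ck^2(\log n)^{2m}$.

*Step 3: integration by parts.* The derivative $\dot f=\partial_\beta f_\beta$ is supported in $[0,h]$ and has $m$ vanishing moments. Thus $\dot f=S^{(m)}$ for a function $S$ supported in $[0,h]$. On $(0,h]$,

$$|\dot f(w)/f_\beta(w)|\le C\{1+\log(h/w)\},\qquad|S(w)/f_\beta(w)|\le Ch^m.$$

Since $h+\Delta\le x_0/2$, we have $\partial_\beta f_{\beta,t}(x)=\dot f(x-t)$.

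Put $\tilde f_t(x)=f_{\beta,t}(x)\{1-\chi((x-t)/h)\}$, which is smooth in $t$. Splitting the product and integrating by parts $m$ times gives

$$\begin{aligned}\partial_\beta M_\beta(x)={}&\sum_i\int\pi(t)\,\dot f(x_i-t)\Big\{\prod_{j\ne i}f_{\beta,t}(x_j)-\prod_{j\ne i}\tilde f_t(x_j)\Big\}dt\\&+\sum_i\int S(x_i-t)\,\partial_t^m\Big\{\pi(t)\prod_{j\ne i}\tilde f_t(x_j)\Big\}dt.\end{aligned}$$

Let $R_1$ and $R_2$ be the two summed integrands, each divided by the joint density of $(t,X_1,\dots,X_n)$. The score of $M_\beta$ is the conditional expectation of $R_1+R_2$ given the sample. Therefore $\mathcal I\le2ER_1^2+2ER_2^2$.

The variables $W_i=w_t(X_i)$ are independent, have density $f_\beta$, and are independent of $t$. Let $\nu\sim\mathrm{Bin}(n,p)$ count those in $(0,h]$. Since $R_1=0$ unless $\nu\ge2$, the Cauchy–Schwarz inequality gives

$$ER_1^2\le CE[\nu^2;\,\nu\ge2]\le CE[\nu(\nu-1)]\le Ck^2.$$

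Let $\nu'$ be the same count with $W_1$ omitted. The Cauchy–Schwarz inequality, symmetry and the bound $1+\nu'\le2^{\nu'}$ give

$$ER_2^2\le Ck\,E[2^{\nu'}\Xi^2],\qquad\Xi=\frac{h^m\,\partial_t^m\{\pi(t)\prod_{j\ge2}\tilde f_t(X_j)\}}{\pi(t)\prod_{j\ge2}f_{\beta,t}(X_j)}.\tag{20}$$

*Step 4: the bound on $\Xi$.* Fix $t$. For one observation $X$, put $W=w_t(X)$ and $Q_i=h^i\partial_t^i\tilde f_t(X)/f_{\beta,t}(X)$. Then $0\le Q_0\le1$, and $Q_0=1$ when $W>h$. For $1\le i\le m$,

$$|Q_i|\le C(h/W)^i\,1\{h/2\le W\le x_0\},\qquad EQ_i=0.$$

The inequality follows by differentiating $f_{\beta,t}=f_\beta(w_t)w_t'$ and the cutoff. The equality holds because $\int\tilde f_t=E[1-\chi(W/h)]$ does not depend on $t$.

Let $c_{ii'}=E[2^{1\{W\le h\}}Q_iQ_{i'}]$. These facts give $c_{00}\le1+p$ and $|c_{i0}|\le Cp$ for $i\ge1$. For $i,i'\ge1$,

$$n|c_{ii'}|\le Cn\int_{h/2}^{x_0}(h/w)^{i+i'}w^{\alpha-1}\,dw.$$

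If $i+i'\ge\alpha$, the right side is at most $Ck\log n$. Otherwise $\alpha>2$, and (18) bounds it by

$$Cnx_0^\alpha(h/x_0)^{i+i'}\log n\le C(h/\Delta)^{i+i'}\log n.$$

Since $k=\zeta^{2m}$ and $h/\Delta\le\zeta\le1$, we conclude that

$$n|c_{ii'}|\le C\zeta^{i+i'}\log n\qquad\text{for }(i,i')\ne(0,0).\tag{21}$$

For $0\le l\le m$, the Leibniz rule and independence show that

$$E\left[2^{\nu'}\left(\frac{h^l\,\partial_t^l\prod_{j\ge2}\tilde f_t(X_j)}{\prod_{j\ge2}f_{\beta,t}(X_j)}\right)^2\,\middle|\,t\right]$$

is $(l!)^2$ times the coefficient of $y^lz^l$ in

$$\Big(\sum_{i,i'\le m}c_{ii'}\frac{y^iz^{i'}}{i!\,i'!}\Big)^{n-1}.$$

Each contribution to this coefficient uses at most $2l$ nonconstant factors, with at most $n$ positions for each. The constant factors contribute at most $(1+p)^n\le e$. By (21), the coefficient is at most $C(\zeta\log n)^{2l}$.

One more application of the Leibniz rule, together with (19), gives

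$$E[2^{\nu'}\Xi^2]\le C(\zeta\log n)^{2m}=Ck(\log n)^{2m}.$$

Substitution in (20) completes the proof. ∎

### A.4 Lower bounds in Theorems 1 and 2

Let $0\le\lambda\le1$, and let $w$ attain $r(\lambda)$. By convex optimality, the three terms of (9) have subgradients $v,d',d''$ at $w$ whose sum is $\vartheta\mathbf 1$ for some scalar $\vartheta$. Each subgradient lies in the corresponding dual ball:

$$v=\sigma D^{1/2}z\ \text{ with }\|z\|_2\le1,\qquad\sum_jn_j|d_j'|^q\le1,\qquad\|d''\|_\infty\le\lambda.$$

Put $d=d'+d''$. A seminorm equals the inner product of its argument with any subgradient there. Hence

$$r(\lambda)=(w-\ell)^\top v+w^\top d=\vartheta-\ell^\top v.\tag{22}$$

Also, $|v_j|\le B$, $|d_j|\le2$ and $|\vartheta|\le B+2$.

We construct two hypotheses from an auxiliary random vector $U$ and a small constant $c_2$.

- In Model P, put $\mu_0=0$. Let $U$ be Gaussian with covariance $\sigma^2D$, with mean $0$ under the first hypothesis and mean $c_2v$ under the second.
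- In Model G, fix a nondegenerate compact interval $I\subset(\gamma_-,\gamma_+)\setminus\{0\}$ with midpoint $\mu_0$. Let $U=\pm2c_2v$, where the plus sign has probability $1/2$ under the first hypothesis and $3/4$ under the second.

In both models, the two laws of $U$ have Hellinger affinity at least $1/2$.

Given $U$, generate the areas independently. Area $j$ receives a distribution with $\theta=\mu_0+U_j$ under the first hypothesis, and one with $\theta=\mu_0+U_j+c_2d_j$ under the second. Since $v+d=\vartheta\mathbf 1$, model (3) holds with

$$(\mu,V)=(\mu_0,\ U)\qquad\text{and}\qquad(\mu,V)=(\mu_0+c_2\vartheta,\ U-c_2v),$$

respectively. For small $c_2$, both hypotheses satisfy (A2). In Model G, this uses that $\sigma^2D-vv^\top$ is positive semidefinite, and a small $c_2$ also keeps all EVIs in $I$.

By (22), $\Psi-\mu_0-\ell^\top U$ equals $0$ under the first hypothesis and $c_2r(\lambda)$ under the second. Suppose that, for every $U$, the squared Hellinger distances between the area-wise sample laws sum to at most $1$. Then the two joint laws of $U$ and the data have affinity at least $1/4$, so their total variation distance is at most $31/32$. For any predictor $\tilde\Psi$, apply Le Cam's two-point argument (Tsybakov 2009, Chapter 2) to $\tilde\Psi-\mu_0-\ell^\top U$. Under one hypothesis, the error is at least $c_2r(\lambda)/2$ with probability at least $1/64$. Thus

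$$\mathcal R\ge c\,r(\lambda).\tag{23}$$

For Theorem 1, take $\lambda=0$ and use Lemma 3 in every area. The sum of the squared distances is at most $Cc_2^q\sum_jn_j|d_j'|^q\le1$ for small $c_2$. Hence (23) holds.

For Theorem 2, take $\lambda=n^{-\varepsilon}\min(\lambda_1,\lambda_2)$ and $p=\lambda^{1/\rho}$. Note that $\lambda_1=p_*(\gamma_-)^\rho$. Choose $I$ negative and so close to $\gamma_-$ that $p\le n^{-\varepsilon/(2\rho)}p_*(\gamma)$ for all $\gamma\in I$. This choice does not depend on $n$. Since $J\le n^{1/\varepsilon}$, Lemma 4 applies with some fixed $\varepsilon'>0$.

In the areas with $|d_j|\le2\lambda$, use Lemma 4. Their total contribution to the sum is at most

$$C(\log n)^C\,n^2J\,\lambda^{2+2/\rho}\le C(\log n)^Cn^{-2\varepsilon}\to0.$$

In the remaining areas, $|d_j|\le2|d_j'|$, and Lemma 3 gives a total of at most $Cc_2^q$. Therefore (23) holds for large $n$. Finally, $r(\lambda)\ge n^{-\varepsilon}r(\min(\lambda_1,\lambda_2))$ by (9). ∎
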